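# Fully connected networks provably need depth or data to learn a single feature, under every feature map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods need on the order of $d$ examples to learn which of $d$ random signs is the label, although $O(\log d)$ examples determine it. Dereziński and Warmuth conjectured that this hardness extends to neural networks trained by backpropagation. When an arbitrary feature map may precede the network, it has been proved only for single neurons and for linear networks with two layers. We settle the question for deep nonlinear networks whose input layer is fully connected and rotation invariantly initialized. A ReLU network of depth $L$ and width $w$ needs $\Omega(d/(L\log(dw)))$ examples under every feature map, however long it is trained. For $L\ge5$ and $w\ge d^5$, plain SGD on a suitable network attains this bound up to a constant factor and an additive $O(\log d)$. We also treat Lipschitz networks, ensembles, and feature maps tailored to a finite random matrix.

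## 1 Introduction

Suppose that a patient record lists the outcomes of $d$ yes/no tests, and that the diagnosis we want to predict equals one of them. If the outcomes are independent fair coins, $O(\log d)$ labelled records reveal which test matters. Gradient descent on a linear model nevertheless needs on the order of $d$ records, because it has no preference for coordinate directions.

Two remedies suggest themselves. One is to change the learner. For instance, $O(\log d)$ examples suffice for a sparse network in which each input reaches the output through its own chain of two weights [4]. The other is to keep a standard learner and pass the instances through a *feature map*, such as a kernel embedding or a frozen pretrained model. The designer of this map may know everything about the problem except which test is the relevant one.

For linear predictors, the second remedy fails for every feature map [19]. Dereziński and Warmuth [8] extended this to general losses, and conjectured that the hardness persists for networks trained by backpropagation. The sparse network shows that some condition on the architecture is needed. Warmuth, Kotłowski and Amid [17] proved a lower bound for all networks with a fully connected, rotation invariantly initialized input layer. As they point out, their proof needs orthogonal or Gaussian instances, and it breaks once a feature map is allowed. Their second technique handles feature maps and random signs, but stops at linear networks with two layers. It has remained open whether a deep nonlinear network can exploit a feature map that a linear one cannot. We determine how much it can gain.

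### 1.1 Literature review

Lower bounds from rotation invariance go back to Ng [14]. They have been extended to noisy sparse targets [18] and, recently, to sampled labels under the logistic loss [9]. Related arguments separate convolutional from fully connected networks [13] and limit noisy gradient descent [1]. These results concern a fixed representation of the input. Nordenfors and Flinth [15] formulate equivariance in distribution for stochastic update rules with random augmentation, which is the form of the property that we use.

Lower bounds that hold for all feature maps have rested on the linear structure of the predictor. They use rank [19, 17] or dimension and margin complexity [6, 8, 11].

We borrow several tools. Covering the range of a ReLU or Lipschitz network by few low-dimensional pieces is the method of Bora, Jalal, Price and Dimakis [7]. Counting sign matrices is due to Alon, Frankl and Rödl [3], and layerwise counting and bit extraction to Bartlett, Maiorov and Meir [5]. The main bound is a geometric relative of the one-way communication bound for the index function [12]. Mutual information enters as in [21]. Programming SGD through fixed subnetworks follows Abbe and Sandon [2].

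### 1.2 Contribution

For ReLU networks of depth $L\ge5$ and width $w\ge d^5$, we show that the sample complexity under the best feature map is

$$\Theta\Big(\frac{d}{L\log w}+\log d\Big).$$

The conjectured hardness therefore holds, up to polylogarithmic factors, for networks of polylogarithmic depth and polynomial width. It fails if the size of the network is unrestricted.

A wide, randomly initialized network sees many more feature directions than there are examples. Our key observation is that, *in distribution and for one test point at a time*, a network trained on $k$ examples sees only $k+1$.

**Arbitrary training.** The main lower bound does not depend on the feature dimension, step sizes, number of steps or numerical precision. The layers above the first may be trained by any rule.

**Other predictors.** The bound extends to Lipschitz networks of any width, with a logarithmic dependence on the Lipschitz constant, and to infinite ensembles.

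**Finite matrices.** In [19, 8], the instances are the rows of a matrix that the designer of the feature map may inspect. Our bound persists in this setting if the matrix has polynomially many rows in the size of the network. For square matrices, it persists if the features have bounded precision or training adds slight input noise. We show that it can fail when none of these conditions holds.

**Limitations.** Coordinatewise optimizers such as Adam are covered only above the input layer. Unlike the result for two-layer linear networks in [17], ours needs an invariant initialization. We treat random signs, and claim nothing about Hadamard instances. The upper bounds use hand-built networks in which most weights are fixed, and serve only to show tightness.

**Paper outline.** Section 2 fixes the setting, and Section 3 develops the geometric lemmas. Section 4 proves the lower bounds, and Section 5 the matching constructions.

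## 2 Preliminaries

An *$(L,w)$-network*, with $L,w\ge1$, is a real function computed by $L$ layers of at most $w$ ReLU units each. The argument of each unit is an affine function of the input and of the units in earlier layers. The output is an affine function of the input and of all units. This includes convolutions and residual connections.

A model with a *fully connected input layer* has the form $u\mapsto\Psi_Z(Wu)$. Here $W\in\mathbb R^{h\times D}$ is unconstrained, and $Z$ collects all other parameters.

### 2.1 Training algorithms

A training algorithm $\mathcal A$ maps a sample $S=((u_i,y_i))_{i\le k}$, with $u_i\in\mathbb R^D$, to a random function $\mathcal A(S):\mathbb R^D\to\mathbb R$. For an orthogonal matrix $Q$, we write $QS=((Qu_i,y_i))_{i\le k}$.

**Definition 1 (Equivariant algorithm).** We call $\mathcal A$ *equivariant* if $\mathcal A(QS)\circ Q\overset d=\mathcal A(S)$ for every $S$ and every orthogonal $Q$.

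The gradient with respect to $W$ of a loss at $(u,y)$ has the form $\delta u^\top$, where $\delta$ depends only on $Wu$, $y$ and $Z$. This leads to the following known fact [14, 17, 13, 15], which we prove in the form that we need.

**Lemma 2.1 (Gradient training is equivariant).** *Let $W_0Q\overset d=W_0$ for every orthogonal $Q$, and let $W_0$ be independent of $Z_0$ and of the internal randomness of the algorithm. At step $t$, let $\tilde u_{t,i}=u_i+\sigma\xi_{t,i}$, where $\sigma\ge0$ and the $\xi_{t,i}$ are fresh standard Gaussian vectors. Suppose that the algorithm observes the vectors $W_t\tilde u_{t,i}$ and sets*

$$W_{t+1}=\sum_{\tau\le t}\lambda_{t,\tau}W_\tau+\sum_{i\le k}\delta_{t,i}\tilde u_{t,i}^\top .$$

*If the scalars $\lambda_{t,\tau}$, the vectors $\delta_{t,i}$ and $Z_{t+1}$ depend only on the observations so far, the labels, $Z_0$ and the internal randomness, then the algorithm is equivariant.*

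*Proof.* Run the algorithm on $QS$ with initialization $W_0Q^\top$, noise vectors $Q\xi_{t,i}$, and the same remaining randomness. This run has the correct law. By induction, it makes the same observations as the run on $S$, and its parameters are $(W_tQ^\top,Z_t)$. Its prediction at $Qu$ is therefore $\Psi_{Z_t}(W_tu)$. ∎

The lemma covers mini-batches, momentum, weight decay, dropout in hidden layers, and Gaussian data augmentation.

### 2.2 The single feature problem

Instances $x$ are uniform on $\{\pm1\}^d$, and target $j$ assigns the label $x_j$. Fix training instances $x^1,\dots,x^k$ and a feature map $\varphi:\{\pm1\}^d\to\mathbb R^D$. The sample for target $j$ is $S_j=((\varphi(x^i),x^i_j))_{i\le k}$. With $f_j=\mathcal A(S_j)$, we define

$$\mathrm{Risk}=\frac1d\sum_{j=1}^d\mathbb E\big(f_j(\varphi(x))-x_j\big)^2,\qquad \mathrm{Err}=\frac1d\sum_{j=1}^d\mathbb P\big(x_jf_j(\varphi(x))\le0\big).$$

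Predicting zero gives risk $1$, and guessing gives error $1/2$. The average over targets is necessary, since the map $\varphi(x)=x_j$ makes target $j$ trivial.

Our lower bounds require one of two conditions on the trained predictors. Each comes with a number $\kappa$.

**Assumption 1 (ReLU networks).** Every $f_j$ is almost surely an $(L,w)$-network. We set $\kappa=(k+1)L\ln(6dw)$.

**Assumption 2 (Lipschitz networks).** All feature vectors have norm at most $R$, and every $f_j$ is almost surely $\Lambda$-Lipschitz on the ball of radius $R$ about the origin. We set $\kappa=(k+1)\ln(1+2\Lambda Rd)+1$.

**Example 2.1.** Consider a feedforward network of any width, with $L$ hidden layers and $1$-Lipschitz activations. If its weight matrices have operator norm at most $B\ge1$, then $\Lambda\le B^{L+1}$. For polynomially bounded $B$ and $R$, this gives $\kappa=O(kL\log d)$.

## 3 The geometry of trained predictors

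### 3.1 Reduction to $k+1$ dimensions

Let $E_n\subseteq\mathbb R^D$ be the span of the first $\min(n,D)$ standard basis vectors.

**Lemma 3.1 (Only $k+1$ dimensions matter).** *Let $\mathcal A$ be equivariant, and let $u_1,\dots,u_k\in\mathbb R^D$. There is a rotated copy $\bar u_1,\dots,\bar u_k\in E_k$ of these vectors that depends only on their Gram matrix. There is also a norm-preserving map $\pi:\mathbb R^D\to E_{k+1}$ such that, for all labels $y_1,\dots,y_k$ and every $u$,*

$$\mathcal A\big((u_i,y_i)_i\big)(u)\overset d=\mathcal A\big((\bar u_i,y_i)_i\big)(\pi(u)).$$

*Proof.* For each possible Gram matrix, fix a tuple in $E_k$ that realizes it. Tuples with the same Gram matrix differ by an orthogonal map, so $Qu_i=\bar u_i$ for some orthogonal $Q$. If $D\le k$, take $\pi=Q$. Otherwise, let $P$ be the orthogonal projection onto $E_k$, and put

$$\pi(u)=PQu+\|(I-P)Qu\|\,e_{k+1}.$$

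For each $u$, some orthogonal $Q_u$ fixes $E_k$ pointwise and sends $Qu$ to $\pi(u)$. The matrix $Q_uQ$ then sends each $u_i$ to $\bar u_i$ and sends $u$ to $\pi(u)$. Apply Definition 1 to this matrix. ∎

**Remark 1.** The map $\pi$ is nonlinear, and $Q_u$ changes with the test point. The lemma thus says nothing about the joint law of the predictions at two points. This does no harm, since risk and error involve one point at a time. It is essential that $\pi$ does not depend on the labels.

### 3.2 The capacity of a set of predictions

The $d$ trained predictors together output a vector in $\mathbb R^d$, which should be close to $x$. The following quantity measures how well a set of possible outputs approximates the cube.

**Definition 2 (Capacity).** For nonempty $M\subseteq\mathbb R^d$ and uniform $x\in\{\pm1\}^d$, let

$$\operatorname{cap}(M)=\ln\mathbb E\exp\Big(\frac{d-\operatorname{dist}(x,M)^2}{4}\Big).$$

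By Jensen's inequality,

$$\mathbb E\operatorname{dist}(x,M)^2\ge d-4\operatorname{cap}(M).\tag{1}$$

**Lemma 3.2 (Unions of subspaces).** *If $M$ lies within distance $\delta$ of a union of $K$ linear subspaces of dimension at most $n$, then*

$$\operatorname{cap}(M)\le\ln K+\tfrac n2\ln2+\tfrac12\delta\sqrt d .$$

*Proof.* Let $V$ be one of the subspaces, $P_V$ the projection onto it, and $g$ a standard Gaussian vector in $V$. Using $\cosh t\le e^{t^2/2}$, we get

$$\mathbb E_xe^{\|P_Vx\|^2/4}=\mathbb E_g\mathbb E_xe^{\langle g,x\rangle/\sqrt2}\le\mathbb E_ge^{\|g\|^2/4}\le2^{n/2}.$$

Let $a\le\sqrt d$ be the distance from $x$ to the union. Then $\operatorname{dist}(x,M)^2\ge a^2-2\delta\sqrt d$, and hence

$$d-\operatorname{dist}(x,M)^2\le\max_V\|P_Vx\|^2+2\delta\sqrt d .$$

Divide by $4$, exponentiate, and bound the maximum by a sum. ∎

**Lemma 3.3 (ReLU networks).** *Let $F=(F_1,\dots,F_d)$ consist of $(L,w)$-networks, and let $U$ be a subspace of dimension at most $m$, where $m\ge1$. Then $\operatorname{cap}(F(U))\le mL\ln(6dw)$. Moreover, $\operatorname{sgn}F$ takes at most $(3dw)^{m(L+1)}$ values in $\{-1,0,1\}^d$ on $U$.*

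*Proof.* Let $s(n,m)$ be the largest number of sign vectors of $n$ affine functions on $\mathbb R^m$. The points with a given sign vector form a convex set. A new nonconstant function splits such a set into at most three parts, and does so only if the set meets its zero hyperplane. Hence

$$s(n,m)\le s(n-1,m)+2s(n-1,m-1).$$

Since $s(0,m)=s(n,0)=1$, induction gives $s(n,m)\le(2n+1)^m$.

Now partition $U$ by the signs of all preactivations in the first $\ell$ layers of all $d$ networks. On each part, the preactivations of layer $\ell+1$ agree with at most $dw$ fixed affine functions. Each part therefore splits into at most $(3dw)^m$ parts. After $L$ layers there are at most $(3dw)^{mL}$ parts, and $F$ is affine on each.

The image of a part lies in a linear subspace of dimension at most $m+1$. Lemma 3.2 and the inequality $(m+1)/2\le mL$ give the first claim. Splitting once more by the signs of the outputs gives the second. ∎

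**Lemma 3.4 (Lipschitz networks).** *Let $U$ be a ball of radius $R$ in a subspace of dimension at most $m$. If $F_1,\dots,F_d$ are $\Lambda$-Lipschitz on $U$, then $\operatorname{cap}(F(U))\le m\ln(1+2\Lambda Rd)+1$.*

*Proof.* The ball contains a $1/(\Lambda d)$-net with at most $(1+2\Lambda Rd)^m$ points. Every point of $F(U)$ is within $d^{-1/2}$ of the image of a net point. Apply Lemma 3.2 to the spans of these images, with $n=1$ and $\delta=d^{-1/2}$. ∎

## 4 Lower bounds under every feature map

### 4.1 Fresh test instances

Lemma 3.1 forces all $d$ predictors through the same $k+1$ dimensions. By Section 3.2, they can then recover only a small part of a random instance.

**Theorem 4.1 (Main theorem: hardness under every feature map).** *Let $\mathcal A$ be equivariant. For every feature map and all training instances, Assumption 1 or Assumption 2 implies*

$$\mathrm{Risk}\ge1-\frac{4\kappa}{d}.$$

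*Under Assumption 1, we also have*

$$\mathrm{Err}\ge\frac12-\sqrt{\frac{(k+1)(L+1)\ln(3dw)}{2d}} .$$

*Proof.* Apply Lemma 3.1 with $u_i=\varphi(x^i)$. For each $j$, draw $F_j$ from $\mathcal A((\bar u_i,x^i_j)_i)$, independently of the test instance $x$. Both assumptions are preserved by rotations, so the $F_j$ inherit the one that the $f_j$ satisfy.

Let $U=E_{k+1}$ under Assumption 1, and let $U$ be the ball of radius $R$ in $E_{k+1}$ under Assumption 2. Lemmas 3.3 and 3.4 give $\operatorname{cap}(F(U))\le\kappa$ almost surely. Using Lemma 3.1 for each pair $(x,j)$, and then (1), we obtain

$$d\cdot\mathrm{Risk}=\mathbb E\|F(\pi(\varphi(x)))-x\|^2\ge\mathbb E\operatorname{dist}(x,F(U))^2\ge d-4\kappa .$$

For the error, condition on $F$ and let $\Sigma=\{\operatorname{sgn}F(u):u\in U\}$. We have $\mathbf 1\{yt\le0\}\ge(1-y\operatorname{sgn}t)/2$ for $y=\pm1$. The conditional error is therefore at least

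$$\frac12-\frac1{2d}\,\mathbb E_x\max_{s\in\Sigma}\langle x,s\rangle .$$

Each $\langle x,s\rangle$ is sub-Gaussian with variance proxy $d$, so the expected maximum is at most $\sqrt{2d\ln|\Sigma|}$. Lemma 3.3 bounds $|\Sigma|$. ∎

**Remark 2.** The theorem holds for each fixed choice of training instances. The feature map may hence depend on them, as it does under whitening or principal component analysis.

**Remark 3.** The theorem applies to every concept class of dual VC dimension at least $d$. Such a class contains $d$ concepts that realize all sign patterns on some $2^d$ points. The uniform distribution on these points gives a copy of our problem.

### 4.2 Ensembles

The mean of infinitely many ReLU networks need not be a ReLU network. It still obeys the bound, because the width enters only through its logarithm.

**Proposition 4.2 (Ensembles obey the same bound).** *Let $\mathcal A$ be equivariant, satisfy Assumption 1, and predict in $[-1,1]$. Then the mean predictor $\mathbb E\,\mathcal A(S)$, and every average of independent runs, has*

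$$\mathrm{Risk}\ge1-\frac{4(k+1)L\ln(6d^2w)+1}{d}.$$

*Proof.* Averaging $d$ independent runs is an equivariant algorithm that returns an $(L,dw)$-network. By the bias–variance decomposition, its risk exceeds that of the mean by at most $1/d$. Theorem 4.1 now gives the claim for the mean. By Jensen's inequality, no finite average has smaller risk than the mean. ∎

### 4.3 Feature maps that know the matrix

Let $H\in\{\pm1\}^{N\times d}$ have independent uniform rows $x^1,\dots,x^N$, where $N\ge k$. The feature vectors $u_1,\dots,u_N\in\mathbb R^D$ may now be arbitrary functions of the whole matrix. We train on the first $k$ rows. We define $\mathrm{Risk}_H$ and $\mathrm{Err}_H$ as before, with a uniformly chosen row as the test instance.

The new difficulty is that the training features can carry information about the test rows. For tall matrices, the networks are too small to store much of it. To show this, we use the following form of Warren's theorem [20, 10]: $n\ge v$ real polynomials of degree at most $\Delta$ in $v$ variables have at most $(8e\Delta n/v)^v$ sign vectors in $\{-1,0,1\}^n$.

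**Theorem 4.3 (Tall matrices).** *Let $N\ge d(Lw+1)(Lw+k+2)$. With probability at least $1-e^{-N}$ over $H$, the bound*

$$\mathrm{Err}_H\ge\frac12-\sqrt{\frac{(k+2)(L+1)\ln(66Ldw)+1}{2d}}$$

*holds simultaneously for all feature vectors and all equivariant algorithms that satisfy Assumption 1.*

*Proof.* Let $\Sigma$ be the set of all matrices $(\operatorname{sgn}F_j(t_i))_{i,j}$, where $t_1,\dots,t_N\in\mathbb R^{k+1}$ and the $F_j$ are $(L,w)$-networks on $\mathbb R^{k+1}$. As in Theorem 4.1, Lemma 3.1 gives

$$\mathrm{Err}_H\ge\frac12-\frac1{2Nd}\max_{B\in\Sigma}\langle H,B\rangle .$$

Each network has at most $(Lw+1)(Lw+k+2)$ parameters. The networks and the points $t_i$ are therefore described by at most $v=N(k+2)$ real variables.

Once the signs in all earlier layers are fixed, the preactivations of the next layer are at most $Ndw$ polynomials of degree at most $L+2$ in these variables. The same holds for the outputs. Add dummy variables and polynomials until there are exactly $v$ and $vdw$ of them. Applying Warren's bound $L+1$ times gives

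$$\ln|\Sigma|\le v(L+1)\ln\big(8e(L+2)dw\big)\le v(L+1)\ln(66Ldw).$$

By Hoeffding's inequality and a union bound, $\max_B\langle H,B\rangle\le\sqrt{2Nd(\ln|\Sigma|+N)}$ with probability at least $1-e^{-N}$. ∎

For square matrices, we instead limit the information that reaches the networks. We use two standard facts [16]. The first is the Donsker–Varadhan inequality: if $G$ is bounded above and $X'$ is a copy of $X$ independent of $F$, then

$$\mathbb E\,G(X,F)\le I(X;F)+\ln\mathbb E\,e^{G(X',F)}.\tag{2}$$

The second is that $I(\theta;\theta+\xi)\le\frac n2\ln(1+R^2/s^2)$ whenever $\theta\in[-R,R]^n$ and $\xi\sim\mathcal N(0,s^2I_n)$ are independent.

**Theorem 4.4 (Any number of rows).** *Let $\mathcal A$ be equivariant and chosen independently of $H$. Let Assumption 1 or 2 hold for every $H$. Suppose also that one of the following holds.*

*(a) As $H$ varies, each inner product $\langle u_i,u_{i'}\rangle$ with $i,i'\le k$ takes at most $e^\beta$ values.*

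*(b) The training features have norm at most $R$, and $\mathcal A$ accesses each of them only through at most $T$ copies perturbed by independent $\mathcal N(0,\sigma^2I)$ noise, with $\sigma>0$. In this case, set $\beta=\frac12\ln(1+TR^2/\sigma^2)$.*

*Then*

$$\mathbb E\,\mathrm{Risk}_H\ge1-\frac kN-\frac{4\kappa}{d}-\frac{4\beta k^2}{Nd}.$$

*Proof.* Condition on the first $k$ rows, which fixes all training labels, and let $X=(x^{k+1},\dots,x^N)$. Construct $F$ and $U$ as in Theorem 4.1. The risk depends only on the individual laws of the $F_j$, so in case (b) we may use the same noise for all $d$ runs.

We claim that $I(X;F)\le\beta k^2$. In case (a), $F$ depends on $X$ only through the training Gram matrix, which takes at most $e^{\beta k^2}$ values.

In case (b), $F$ depends on $X$ only through $T$ noisy copies of each of $\bar u_1,\dots,\bar u_k\in E_k$. Their coordinates outside $E_k$ are pure noise. For each of the at most $k^2$ remaining coordinates, the mean of the $T$ copies is a sufficient statistic with noise variance $\sigma^2/T$. The Gaussian bound and the data processing inequality prove the claim.

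Now let

$$G(X,F)=\frac14\sum_{i>k}\big(d-\operatorname{dist}(x^i,F(U))^2\big).$$

The rows of $X'$ are independent, and $\operatorname{cap}(F(U))\le\kappa$. Hence (2) gives $\mathbb E\,G\le\beta k^2+N\kappa$. By Lemma 3.1, the expected total loss on the last $N-k$ rows is at least

$$\sum_{i>k}\mathbb E\operatorname{dist}(x^i,F(U))^2=(N-k)d-4\,\mathbb E\,G .$$

Divide by $Nd$ and average over the first $k$ rows. ∎

**Example 4.1.** If the feature coordinates are $b$-bit integers times a fixed scale, then (a) holds with $\beta=O(b+\log D)$. For a square matrix and ReLU networks, expected risk at most $1/2$ then requires

$$k+1=\Omega\Big(\frac{d}{L\log(dw)+\sqrt{b+\log D}}\Big).$$

## 5 Tightness

In this section, *SGD* means gradient steps of size $1$ on the loss $\frac12(f-y)^2$, one example at a time. We train the input layer and some biases. All other weights are fixed parts of the architecture.

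We use two building blocks. First, a continuous piecewise linear function of one variable with $n$ breakpoints is an affine function of its argument and of $n$ ReLU units. Second,

$$b\,t=\operatorname{ReLU}(t+4b-2)-2b\qquad\text{for }b\in\{0,1\},\ |t|<2.\tag{3}$$

We call a quantity *locally constant* if small changes of the trainable parameters leave it unchanged. When $b$ is locally constant, the gradient of (3) is $b\nabla t$. The output will be differentiable along all trajectories that we analyze. Elsewhere, any fixed convention for the derivative may be used.

**Theorem 5.1 (SGD attains the lower bound).** *For every $\varepsilon\in(0,1/16]$, there are constants $C$ and $d_0$ such that the following holds for $d\ge d_0$, $L\ge5$ and $w\ge d^5$. There exist a sample size*

$$k\le C\Big(\frac{d}{L\ln w}+\ln d\Big),$$

*a feature map, and an $(L,w)$-network with outputs in $[-2,2]$ whose input layer is fully connected and rotation invariantly initialized. For each target $j$, with probability at least $1-\varepsilon$, one pass of SGD over $k$ independent uniform examples yields a network that outputs exactly $x_j$ on at least a $1-\varepsilon$ fraction of the cube.*

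*Proof.* We pack $\Theta(L\log w)$ signs into each feature coordinate. A few special examples teach the input layer where the coordinate axes lie.

**The feature map.** Put

$$s=\lfloor\tfrac12\log_2w\rfloor,\qquad q=2^{s+2},\qquad \ell=L-4,\qquad r=\lceil d/(s\ell)\rceil .$$

Let $k$ be the smallest multiple of $4$ that is at least $(4r/\varepsilon)\ln(3/\varepsilon)+64\ln(3d/\varepsilon)$. This $k$ has the stated size.

Split the coordinates of $x$ into $r$ blocks of size at most $s\ell$. Pad each block and cut it into $\ell$ groups of $s$ signs. Encode each group by one of the $2^s$ even digits $2,4,\dots,q/2$. If block $a$ has digits $n_1,\dots,n_\ell$, let $z_a(x)=\sum_in_iq^{-i}\in(0,1)$.

Choose a map $c:\{\pm1\}^d\to\{0,\dots,r\}$ that takes each nonzero value with the same probability $p\in[\varepsilon/(2r),\varepsilon/r]$. This is possible for large $d$. We call $x$ *ordinary* if $c(x)=0$, and a *key* for block $a$ if $c(x)=a\ge1$. Define $\varphi:\{\pm1\}^d\to\mathbb R^r$ by

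$$\varphi(x)=\begin{cases}z(x)/(8r)&\text{if }c(x)=0,\\ a\,e_a&\text{if }c(x)=a\ge1.\end{cases}$$

**The gates.** The input layer has rows $\omega_1,\dots,\omega_r$, initially zero, and $h=d^4$ independent standard Gaussian rows $g_1,\dots,g_h$. This initialization is rotation invariant. The network computes

$$\nu(u)=\frac{\sqrt{\pi/2}}{h}\sum_{m\le h}|\langle g_m,u\rangle| .$$

Each $\nu(e_a)$ has mean $1$ and variance at most $1/h$. By Chebyshev's inequality, $|\nu(e_a)-1|\le1/(8r)$ for all $a$, except with probability $64r^3/h\le64/d$. We condition on this event.

It follows that $|\nu(\varphi(x))-c(x)|<1/4$ for every $x$. For keys this holds by homogeneity, and for ordinary points by the triangle inequality. For $a=0,\dots,r$, let $\gamma_a$ be a piecewise linear function of $\nu$ that equals $1$ within distance $1/4$ of $a$ and vanishes beyond distance $1/2$. Then $\gamma_a=\mathbf 1\{c(x)=a\}$, and these gates are locally constant.

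**The decoder.** Let $\operatorname{rnd}$ be continuous, piecewise linear, and equal to $n$ on the plateau $[n-\frac34,n+\frac34]$ for each $n\in\{0,2,\dots,q/2\}$. For block $a$, the network computes

$$\rho_0=8r|\langle\omega_a,u\rangle|,\qquad\rho_i=q\rho_{i-1}-\operatorname{rnd}(q\rho_{i-1}).$$

Suppose that $x$ is ordinary and $\omega_a=\pm e_a$. Then $\rho_0=z_a(x)$. The tail of a digit expansion is at most $(q/2)/(q-1)\le4/7$. By induction, $q\rho_{i-1}$ thus lies in $[n_i,n_i+\frac47]$, in the interior of a plateau.

For each coordinate $l$ in group $i$, let $\hat x_l$ be a piecewise linear function of $q\rho_{i-1}$ with the same breakpoints. We let it equal the encoded sign on each nonzero plateau, and $0$ on the plateau of $0$. On ordinary inputs, we then have $\hat x_l=x_l$ if $\omega_a=\pm e_a$, and $\hat x_l=0$ if $\omega_a=0$. In both cases $\hat x_l$ is locally constant. We choose these functions with values in $[-1,1]$.

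**The output.** Let $v_1,\dots,v_d$ be trainable biases, initially zero. Let $\psi$ be continuous and piecewise linear with

$$\psi(n+t)=\mathbf 1\{n\ge k/4\}+t\qquad\text{for integers }|n|\le k\text{ and }|t|\le\tfrac14 .$$

Put $b_l^\pm=\operatorname{ReLU}(\pm\hat x_l+2\gamma_0-2)$. On ordinary inputs, these are locally constant bits with $b_l^+-b_l^-=\hat x_l$. On keys, they vanish and are locally constant. The network outputs

$$f=\sum_{a=1}^r\gamma_a\frac{\langle\omega_a,u\rangle}{a}+\sum_{l=1}^d\big(b_l^+\psi(v_l)-b_l^-\psi(v_l)\big),$$

clipped to $[-2,2]$. The products are computed by (3).

The absolute values and $\psi$ take one layer, and the decoder and the gates take $\ell$ layers. The bits $b_l^\pm$, the products and the clipping take one layer each. The depth is thus $L$. The first layer has $2d^4+O(dk)$ units, and the others have $O(d\sqrt w)$. For large $d$, both numbers are at most $w$.

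**The training dynamics.** We follow SGD by induction. Throughout, the $g_m$ stay unchanged, $\omega_a\in\{0,\pm e_a\}$, and $v$ is an integer vector.

On a key for block $a$, the output is $\langle\omega_a,e_a\rangle$, and only $\omega_a$ receives a gradient. The step sets $\omega_a=ye_a$. From then on, we call block $a$ *open*.

On an ordinary example, only $v$ receives a gradient, and the step is $v_l\leftarrow v_l+(y-f)\hat x_l$. While all $v_l<k/4$, we have $f=0$. During this time, $v_l$ equals

$$V_l(t)=\sum_{i\le t}\mathbf 1\{x^i\text{ is ordinary and the block of }l\text{ is open before step }i\}\;x^i_jx^i_l .$$

Suppose that $v_j$ reaches $k/4$ strictly before all other coordinates. Then $f=x_j$ on every ordinary input, and $v$ never changes again. Ordinary inputs have probability at least $1-\varepsilon$, so it remains to bound the probability of this event.

**The failure probability.** For $l\ne j$, the increments of $V_l$ lie in $[-1,1]$. Their conditional means are at most $\varepsilon\le1/16$, since $\mathbb E\,x_jx_l=0$ and keys have probability at most $\varepsilon$. By the maximal Azuma–Hoeffding inequality, $V_l$ reaches $k/4$ with probability at most $e^{-9k/512}\le e^{-k/64}$.

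The block of $j$ opens during the first $k/2$ steps, except with probability $e^{-pk/2}$. By Hoeffding's inequality, at least $k/4$ of the last $k/2$ examples are ordinary, except with probability $e^{-k/64}$. When both happen, $V_j$ reaches $k/4$. The total failure probability is thus at most

$$64/d+e^{-pk/2}+de^{-k/64},$$

which is at most $\varepsilon$ for $d\ge192/\varepsilon$. ∎

Let $k^*(d,L,w)$ be the smallest $k$ for which some feature map and some equivariant algorithm returning $(L,w)$-networks achieve risk at most $1/2$, on average over independent uniform training instances.

**Corollary 5.2 (Sample complexity under the best feature map).** *For large $d$, $L\ge5$ and $w\ge d^5$,*

$$k^*(d,L,w)=\Theta\Big(\frac{d}{L\log w}+\log d\Big).$$

*Proof.* The algorithm of Theorem 5.1 is equivariant by Lemma 2.1. Its squared error never exceeds $9$, so its risk is at most $18\varepsilon$. Taking $\varepsilon=1/36$ gives the upper bound.

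Theorem 4.1 gives $k^*+1\ge d/(8L\ln(6dw))$. For the logarithmic term, couple the $d$ runs so that targets with equal training labels receive the same predictor. The vector of predictions then lies in a fixed subspace of dimension at most $2^k$. Hence $\mathrm{Risk}\ge1-2^k/d$, and $k^*\ge\log_2d-1$. ∎

Finally, conditions (a) and (b) of Theorem 4.4 cannot both be dropped, even for SGD at constant depth. The proof is in Appendix A.

**Proposition 5.3 (Unlimited precision can carry the whole matrix).** *Let $d\ge2$ and $k=\lceil2\log_2d\rceil\le N$. There is a ReLU network of constant depth and width $O(Nd)$, chosen independently of $H$, whose input layer is fully connected and rotation invariantly initialized, with the following property. For suitable features depending on $H$, running $Nd$ steps of SGD cyclically over the first $k$ rows gives $\mathbb E\,\mathrm{Risk}_H\le4/d$.*

## Conclusion

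We have determined how much a feature map can help a fully connected network to learn a single feature. With $k$ examples, the network can use $k+1$ feature dimensions, and a ReLU network of depth $L$ and width $w$ can extract about $L\log w$ bits from each. At polylogarithmic depth and polynomial width, no representation closes the exponential gap to a learner with a sparse input layer.

## Appendix A: Proof of Proposition 5.3

Let $D=h=1$, and let $W$ be uniform on $\{\pm1\}$. List the entries of $H$ as bits $b_1,\dots,b_{Nd}\in\{0,1\}$, and put

$$u_i=i+\sum_{n\le Nd}b_n4^{-n}.$$

Besides $W$, the trainable parameters are biases $v_{n,0},v_{n,1}$ for $n\le Nd$, and $v'_1,\dots,v'_k$. They start at zero and will only take the values $0$ and $\pm1$. Call a bias *set* if it is nonzero. Piecewise linear functions read off, as locally constant bits, whether each bias is set and what its sign is. They also read off the row index $i$ of the input, because $|Wu_i|\in[i,i+\frac13]$.

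Call position $n$ *filled* if $v_{n,0}$ or $v_{n,1}$ is set, and let $\hat b_n$ indicate that $v_{n,1}$ is set. If $\hat b_l=b_l$ for all $l<n$, then

$$4^n\Big(|Wu_i|-i-\sum_{l<n}\hat b_l4^{-l}\Big)\in[b_n,b_n+\tfrac13].$$

The left side is affine in quantities already computed. A ramp that rises from $0$ to $1$ on $[\frac12,\frac34]$ therefore recovers $b_n$ as a locally constant bit. The network computes these ramps for all $n$ in parallel.

The bias $v_{n,b}$ is *enabled* if $n$ is the first unfilled position and its ramp equals $b$. The bias $v'_i$ is enabled if it is not set and the input is row $i$. We compute a conjunction of $t_1,\dots,t_m\in[0,1]$ as $\operatorname{ReLU}(2\sum_lt_l-2m+1)$. This vanishes near any point where some $t_l=0$. The ramps at other positions thus have no influence, and all enabling bits are locally constant.

The network outputs

$$f=\sum_{\text{biases }v}\mathbf 1\{v\text{ is enabled}\}\,v+P,$$

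with the products computed by (3). The term $P$ is zero until all positions are filled and all $v'_i$ are set. After that, $P$ is the entry in row $i$ of the first stored column whose first $k$ entries are $v'_1,\dots,v'_k$. It is a difference of two constant-depth Boolean circuits in locally constant bits, with $O(Nd)$ gates of unbounded fan-in. The network therefore has the stated size.

An enabled bias equals zero, so $f=0$ until the memory is full. Each SGD step then sets the enabled biases to the current label and changes nothing else. Every step thus fills one position correctly, and the first pass records the labels.

After $Nd$ steps, the network reproduces the target column, unless another column agrees with it on the first $k$ rows. This has probability at most $d2^{-k}\le1/d$, and the squared error is at most $4$. ∎
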